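# On priors that ignore the design in nonparametric regression problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian regression on $[0,1]^d$ when the prior for the regression function and the noise variance is chosen without reference to the covariate values. Such priors can be consistent and nearly rate adaptive on every design. We show that their uncertainty quantification nevertheless fails on some designs. Let $r_n$ be the minimax rate for Hölder smoothness $s$. Take a fixed prior, of any form, whose joint posterior contracts faster than $r_n$ on all designs when the regression function is zero. Then there are designs and $s$-smooth functions for which the usual credible balls, inflated by any constant, have coverage tending to zero. Suppose also that $s<d/2$ and that the variance has an independent prior with a positive continuous density. Then there are designs, arbitrarily close to balanced, on which the posterior overestimates the variance by at least a multiple of $r_n^2$, so the Bernstein–von Mises theorem fails. The designs are replicated grids that vary with the sample size and do not depend on the responses. For $s>d/4$, a prior that uses the covariate values avoids both failures on every design.

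*AMS subject classification:* Primary 62G20, 62G08; Secondary 62G15, 62C10

*Keywords:* Bernstein–von Mises theorem; Credible ball; Honest coverage; Noise variance; Unbalanced design

## 1. Introduction

This paper gives lower bounds for Bayesian nonparametric regression that do not depend on the form of the prior. They concern the common practice of specifying a prior for the regression function $\eta$ and the noise level $\sigma$ without looking at the covariates. With random covariates, this amounts to making $(\eta,\sigma)$ a priori independent of the covariate distribution.

For estimation, the practice is well supported. Choi and Schervish [4] studied consistency of the joint posterior of $(\eta,\sigma)$ under one such prior, for fixed and for random designs. Ghosal and van der Vaart [8] and van der Vaart and van Zanten [15,16] obtained rates. In particular, a single prior attains the minimax rate up to logarithms, for every Hölder smoothness $s$ and every fixed design [16].

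Less is known about inference from the joint posterior. For $\eta$, honest $L^2$ confidence balls can adapt to smoothness between $s$ and $2s$; see Baraud [1] and Robins and van der Vaart [12]. Szabó et al. [13,14] showed that the credible balls of particular empirical and hierarchical Bayes procedures are not honest, even in this range. For $\sigma$, de Jonge and van Zanten [5] proved a Bernstein–von Mises theorem that requires $\eta$ to be learned faster than $n^{-1/4}$, which means $s>d/2$. Root-$n$ estimators exist already for $s>d/4$ [2]. In both problems one may ask whether a better prior would close the gap.

Earlier negative results do not settle this. Castillo and Rousseau [3] exhibit semiparametric bias for specific priors. Finocchio and Schmidt-Hieber [6] prove that the posterior of the variance in a Neyman–Scott model is inconsistent for all i.i.d. priors on the means, but they also show that a hierarchical prior repairs it. The bounds of Hoffmann et al. [9] apply to general priors, but concern the speed at which posterior tails decay. Closest in spirit are Robins and Ritov [11] and Ritov et al. [10]. In their sampling example, every procedure that ignores the known selection probabilities fails. In our problem no information is withheld. The covariates are observed, they enter the likelihood, and simple estimators succeed.

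We obtain three results, for Gaussian errors and the empirical $L^2$ norm. In the first two, the prior ignores the design, and at $\eta=0$ its joint posterior contracts on all designs faster than the minimax rate for smoothness $s$.

First, on suitable replicated grids the posterior misses an easily detected $s$-smooth signal almost entirely. Its credible balls therefore cannot be honest on all designs.

Second, if $s<d/2$ and $\sigma$ has an independent regular prior, an arbitrarily slight imbalance in the replication biases the posterior of $\sigma^2$ by at least a multiple of $n^{-2s/(2s+d)}$. Thus no such prior lowers the threshold $d/2$ of [5] on all designs.

Third, for $s>d/4$, both failures disappear when the prior may depend on the design.

Section 2 describes the model. Section 3 gives a comparison theorem for posteriors, which Section 4 uses to derive the lower bounds. Section 5 contains examples and the design-dependent prior, and Section 6 lists open questions. Proofs are in the appendices.

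## 2. The model

We observe
$$Y_i=\eta(x_i)+\epsilon_i,\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\qquad x_i\in[0,1]^d,\quad i=1,\dots,n.$$
The true parameter is $(\eta_0,\sigma_0)$, with $\sigma_0$ fixed throughout. The prior $\Pi$ is a probability distribution for $(\eta,\sigma)$. Except in Section 5.2, it does not depend on the design $(x_1,\dots,x_n)$. It may make $\eta$ and $\sigma$ dependent, and it may fix $\sigma=\sigma_0$.

We write $\Pi(\cdot\mid Y)$ for the posterior, $\|\eta\|_n^2=n^{-1}\sum_i\eta(x_i)^2$, and $|\cdot|$ for the Euclidean norm. Let $H^s(R)$ be the Hölder ball of smoothness $s>0$ and radius $R$, and let
$$r_n=r_n(s)=n^{-s/(2s+d)}.$$
The constants $c,C$ may change from line to line.

For $0<\gamma<1$, a *credible ball* is a closed $\|\cdot\|_n$-ball of posterior probability at least $\gamma$ with the smallest possible radius, either among all balls or among those centered at the posterior mean. To *inflate* it by $L$ is to multiply its radius by $L$.

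Divide $[0,1]^d$ into $p=k^d$ equal cubes, with $k$ even, and let $g_1,\dots,g_p$ be their centers. A *replicated grid* is given by positive integers $n_1,\dots,n_p$ with sum $n$. In its fixed version, $n_c$ observations are taken at $g_c$. In its random version, the covariates are i.i.d. and equal $g_c$ with probability $n_c/n$. Theorems 1, 2 and 4 hold for both versions.

## 3. A comparison theorem

### 3.1. Conditions for prior distributions

Our main condition involves only the zero function. Let $\delta_n\to0$, with $n\delta_n^2$ nondecreasing.

**Assumption Z.** One of the following holds.

(a) The prior does not depend on $n$. For some $\gamma_0>0$, all large $n$ and all fixed designs,
$$P_{0,\sigma_0}\Big\{\Pi\big(\|\eta\|_n\le\delta_n,\ |\sigma/\sigma_0-1|\le\delta_n\mid Y\big)\ge\gamma_0\Big\}\ge\tfrac23 .$$

(b) The prior may depend on $n$, and for large $n$,
$$\Pi\big(\|\eta\|_\infty\le\delta_n,\ |\sigma/\sigma_0-1|\le\delta_n\big)\ge e^{-n\delta_n^2}.$$

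Part (a) is a weak form of posterior contraction, and part (b) is the usual prior mass condition. For statements about $\sigma$ we use a product prior, as in [4,5].

**Assumption S.** $\Pi=\Pi_1\times\Pi_2$, where the prior $\Pi_2$ of $\sigma^2$ does not depend on $n$ and has a density that is positive and continuous at $\sigma_0^2$.

Let $\psi(x)=x-1-\log x$ and $\mathrm{RSS}=\sum_i(Y_i-\eta(x_i))^2$. Under Assumption S, the posterior of $v=\sigma^2$ given $\eta$ is proportional to $\exp\{-\frac n2\psi(\mathrm{RSS}/(nv))\}\,\Pi_2(dv)$. Hence
$$\sigma^2=\mathrm{RSS}/n+O(n^{-1/2})\tag{1}$$
in conditional posterior probability, uniformly for $\mathrm{RSS}/n$ in a neighborhood of $\sigma_0^2$.

### 3.2. Reduction to a normal means problem

Here and in the appendices we rescale so that $\sigma_0=1$. For a replicated grid, put
$$\theta_c=\eta(g_c),\qquad u_c=\sqrt{n_c}\,\theta_c,\qquad \mu_c=\sqrt{n_c}\,\eta_0(g_c),\qquad z=\mu+\zeta .$$
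Here $\zeta_c$ is the standardized mean of the errors at $g_c$, or an independent standard normal variable if $g_c$ is not observed. Thus $\zeta\sim N(0,I_p)$.

**Theorem 1.** *There are absolute constants $C,\omega_0>0$ with the following property. Suppose that Assumption Z holds. Let $p$, $\lambda$, $K\ge1$ and $0<\omega\le\omega_0$, which may depend on $n$, satisfy*
$$\max\Big\{\frac pn,\ \frac{\log^2n}{p},\ \frac{\log^2 n}{\lambda}\Big\}\le\omega^2,\qquad Kn\delta_n^2\le\omega^3p.\tag{2}$$
*Then for large $n$ there is one compactly supported probability distribution $\nu$ for $\theta\in\mathbb R^p$ such that, for every replicated grid with $\lambda\le n_c\le2K\lambda$,*

(i) $\nu(|u|\le2\omega\sqrt p)\ge e^{-C\omega p}$.

*Let $\Gamma_z(d\theta)\propto e^{-|z-u|^2/2}\nu(d\theta)$. With probability tending to one, uniformly over these grids and over $|\mu|^2\le2p$,*

(ii) $\Pi(\theta\in A\mid Y)\le e^{C\omega p}\,\Gamma_z(A)+e^{-p/2}$ *for all Borel sets $A$;*

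(iii) $\mathrm E\big(|u|^2\,1\{|u|^2>Cp\}\mid Y\big)\le e^{-p/2}$.

The essential point is that $\nu$ does not depend on the counts $n_c$. We may therefore choose the counts at random after $\nu$ has been fixed.

## 4. Lower bounds in nonparametric regression problems

**Theorem 2.** *Let $s,R>0$, and suppose that Assumption Z holds with $\delta_n=o(r_n)$. Put*
$$\tau_n=\max\{(\delta_n/r_n)^{1/14},\,n^{-c_0}\},$$
*where $c_0=c_0(s,d)>0$ is sufficiently small. There are replicated grids and functions $\eta_n\in H^s(R)$ such that, with probability tending to one under $(\eta_n,\sigma_0)$,*
$$\|\eta_n\|_n^2\ge c\,\tau_n^2r_n^2\qquad\text{and}\qquad \mathrm E\big(\|\eta\|_n^2\mid Y\big)\le C\tau_n^4r_n^2 .$$

A chi-squared test on the site means detects these signals with power tending to one. Yet the posterior moves only a vanishing fraction of the way from zero to the truth.

**Corollary 3.** (1) *Under the conditions of Theorem 2, credible balls inflated by any $L_n=o(1/\tau_n)$ cover $\eta_n$ with probability tending to zero. This includes all constant factors. If $\delta_n=O(n^{-a}r_n)$ for some $a>0$, it includes all factors $n^{o(1)}$.*

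(2) *Let $\Pi$ be any prior, not depending on $n$, that fixes $\sigma=\sigma_0$ or satisfies Assumption S. Suppose that its credible balls, inflated by a constant, have coverage at least $3/4$ for all $\eta_0\in H^s(R)$, all fixed designs and all large $n$. Then their radius at $\eta_0=0$ is not $o_P(r_n)$ uniformly over designs.*

Part (2) makes no assumption on the prior for $\eta$. It rules out adaptation to any smoothness $s'>s$.

In Theorem 2 the ratio of the largest to the smallest count grows like $\tau_n^{-2}$. For the noise variance, much less imbalance is enough.

**Theorem 4.** *Let $0<s<d/2$ and $\rho,R>0$. Suppose that Assumptions S and Z hold with $\delta_n=o(r_n)$. There are $c>0$, replicated grids with $\max_cn_c\le(1+\rho)\min_cn_c$, and functions $\eta_n\in H^s(R)$ such that*
$$\Pi\big(\sigma^2\ge\sigma_0^2+c\,r_n^2\mid Y\big)\to1$$
*in probability under $(\eta_n,\sigma_0)$. If only $\delta_n=O(r_n)$, the same holds for all sufficiently large $R$.*

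Since $\sqrt n\,r_n^2\to\infty$, the posterior of $\sigma$ is not root-$n$ consistent, and equal-tailed credible intervals have coverage tending to zero. On the same designs, the within-site mean square is unbiased and asymptotically efficient for every $\eta_0$.

The mechanism is easy to see when the $\theta_c$ are i.i.d. $N(0,a)$ with a hyperprior on $a$. Under this prior $z_c$ has variance $\sigma^2+n_ca$. Excess variance that is not proportional to $n_c$ is then partly attributed to noise. The theorems show that no dependence structure, sparsity or heavy tail in the prior for $\eta$ avoids this.

**Remark 5.** The order $r_n^2$ in Theorem 4 is exact under the usual conditions. Suppose that Assumption S holds, and that the set $U=\{\|\eta-\eta_0\|_n+|\sigma-\sigma_0|\le Cr_n\}$ has prior mass at least $e^{-Cnr_n^2}$ and posterior mass tending to one. Let $L$ be the likelihood ratio to the truth. Then $\int L\,d\Pi\ge e^{-C'nr_n^2}$ with probability tending to one [8, Lemma 10], and $\mathrm EL^2\le e^{C'nr_n^2}$ on $U$. By Markov's inequality, $|\log L|=O(nr_n^2)$ under the posterior. Formula (A.1), centered at $\eta_0$, now gives $\mathrm{RSS}=\sum\epsilon_i^2+O(nr_n^2)$. By (1), $\sigma^2-\sigma_0^2=O(r_n^2+n^{-1/2})$.

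**Remark 6.** When $\delta_n=o(r_n)$, both failures occur along a subsequence for a single function. The proofs work with the grid and the signal confined to any subcube. Choose disjoint subcubes, and use radius $2^{-j}R$ and a sufficiently large sample size in the $j$th. The sum of the resulting signals lies in $H^s(R)$ and agrees with the $j$th signal on the $j$th design.

## 5. Examples

### 5.1. Example 1: Gaussian process and series priors

Suppose that Assumption S holds. Assumption Z(b) then only requires a small ball estimate.

For a centered Matérn process of smoothness $\alpha$, we have $-\log\Pi_1(\|\eta\|_\infty\le\delta)\le C\delta^{-d/\alpha}$ for small $\delta$ [17]. Hence $\delta_n\asymp r_n(\alpha)$. Theorems 2 and 4 apply when $s<\alpha$, with $s<d/2$ in the latter. Theorem 4 also applies when $s=\alpha<d/2$ and $R$ is large.

For the squared exponential process the bound is $C\log^{1+d}(1/\delta)$ [17]. It persists under any fixed hyperprior on the amplitude and the length scale, because the constant is bounded on a set of positive hyperprior probability. So $\delta_n=o(r_n(s))$ for every $s$, and this covers the adaptive prior of [16].

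The same conclusion holds for a series prior with a random number of bounded basis functions, if the coefficient densities are positive and continuous at zero.

### 5.2. Example 2: a prior that uses the design

The following prior is a block prior of the kind used in [6,7,10], written in a basis adapted to the design. Fix $s>d/4$ and a design with $n'$ distinct points.

Consider the nested spaces of piecewise polynomials of degree at most $\lceil2s\rceil$ on the dyadic partitions of $[0,1]^d$, restricted to the design. Gram–Schmidt orthogonalization gives vectors $\phi_1,\dots,\phi_{n'}$, which we complete to an orthonormal basis of $\mathbb R^n$. Put
$$M=\min\{n',\lceil n^{2d/(4s+d)}\rceil\},\qquad D_n=\lceil n^{d/(4s+d)}\log n\rceil .$$

If $M<2D_n$, use the single block $I_0=\{1,\dots,M\}$. Otherwise let $J=\lfloor\log_2(M/D_n)\rfloor$, and cut $\{1,\dots,M\}$ after $D_n,2D_n,\dots,2^{J-1}D_n$ into blocks $I_0,\dots,I_J$.

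Let $\vartheta_0=n$, and let $\vartheta_1,\dots,\vartheta_J$ be i.i.d. with density $(1+x)^{-2}$ on $(0,\infty)$. Set $\eta=\sum_{i\le M}\beta_i\phi_i$, where, given the $\vartheta_j$, the coefficients are independent and $\beta_i\sim N(0,\vartheta_j)$ for $i\in I_j$. Independently, let $\sigma^2$ be uniform on an interval $[v_1,v_2]$ with $0<v_1<\sigma_0^2<v_2$.

**Theorem 7.** *Let $s>d/4$ and $R>0$. For this prior the following hold uniformly over all fixed designs.*

(1) *For $s\le s'<2s$, uniformly over $\eta_0\in H^{s'}(R)$, the posterior contracts in $\|\cdot\|_n$ at rate $r_n(s')$, and the smallest credible ball has radius $O_P(r_n(s'))$.*

(2) *For every $\alpha>0$ there is $L$ such that, for large $n$, this ball inflated by $L$ has coverage at least $1-\alpha$ at every $\eta_0\in H^s(R)$.*

(3) *Uniformly over $\eta_0\in H^s(R)$, the posterior law of $\sqrt n(\sigma^2-n^{-1}\sum\epsilon_i^2)$ converges to $N(0,2\sigma_0^4)$ in total variation, in probability.*

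## 6. Discussion

For $d/4<s<d/2$, one posterior can be rate adaptive on $[s,2s)$, honest for $\eta$, and efficient for $\sigma$ on all designs. A fixed prior that satisfies Assumption S and ignores the design cannot combine the first property with either of the others. So although the covariates are ancillary, leaving them out of the prior has a cost that is polynomial in $n$.

Our lower bounds use replicated designs that vary with $n$. We do not know whether Theorem 4 holds for all priors when the covariates have a fixed Lebesgue density bounded above and below. The difficulty is that very fine oscillations of $\eta$ can then imitate noise. We have also not proved Theorem 4 for priors under which $\eta$ and $\sigma$ are dependent, although Theorem 2 covers them.

## Appendix A. Proof of Theorem 1

Write $v=\sigma^2$. For a sample of size $m$, the likelihood ratio $L_Y$ of $(\eta,v)$ to $(0,1)$ satisfies
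$$\log L_Y=\Lambda^*/v-\tfrac m2\psi(1/v)+D(1-1/v),\tag{A.1}$$
where $\Lambda^*=\sum_i\{Y_i\eta(x_i)-\eta(x_i)^2/2\}$ and $D=(\sum_iY_i^2-m)/2$. For $|a|\le1/2$ we have $\sup_{x>0}\{a(1-x)-\psi(x)\}=a-\log(1+a)\le a^2$. Therefore
$$|D(1-1/v)|\le\tfrac m4\psi(1/v)+4D^2/m\qquad\text{if }|D|\le m/8.\tag{A.2}$$

*Step 1: relative prior mass.* Put $N=n\delta_n^2$ and $m=p\lfloor\omega\lambda\rfloor$. By (2), $\omega\lambda p/2\le m\le n$ and $m\to\infty$. Define
$$\mathcal K=\psi(1/v)+\frac{|\theta|^2}{pv},\qquad Z=\int e^{-m\mathcal K}d\Pi,\qquad S_0=\Big\{\frac{|\theta|^2}p\le\frac Nm,\ (\sigma-1)^2\le\frac Nm\Big\}.$$
We claim that
$$\Pi(S_0)\ge ce^{-N}Z.\tag{A.3}$$
Under Z(b) this is immediate, since $Z\le1$.

Under Z(a), take the balanced design with $m/p$ observations at each site, and let $\eta_0=0$. The samples $Y$ and $-Y$ have the same law, and $\delta_m^2\le N/m$. So with probability at least $1/3$, both posteriors give $S_0$ mass at least $\gamma_0$. Since $\mathrm ED^2=m/2$ and $\mathrm EL_Y=1$, each of the events
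$$D^2\le5m,\qquad \int_{S_0}(L_Y+L_{-Y})\,d\Pi\le20\,\Pi(S_0)$$
has probability at least $9/10$. Choose a sample for which all three events occur. By (A.1), (A.2) and $\cosh\ge1$, we have $L_Y+L_{-Y}\ge2e^{-20-m\mathcal K}$. Thus $2e^{-20}Z\le20\,\Pi(S_0)/\gamma_0$, which proves (A.3).

*Step 2: likelihood bounds.* Return to the sample of size $n$. Let $f_c^2n_c$ be the actual number of observations at $g_c$, and let $W$ be the within-site sum of squares. Given that all sites are observed, $W\sim\chi^2_{n-p}$. By (2) and Chernoff's bound, the event
$$\max_c|f_c^2-1|\le\omega,\qquad|\zeta|^2\le2p,\qquad|W-n|\le p+\sqrt n\log n$$
has probability tending to one. We work on this event, where $|D|\le C(p+\sqrt n\log n)$.

Put $\Lambda=\langle z,u\rangle-|u|^2/2$. Since $\Lambda^*=\sum_c\{(f_c\mu_c+\zeta_c)f_cu_c-f_c^2u_c^2/2\}$,
$$|\Lambda^*-\Lambda|\le C\omega(p+|u|^2),\qquad\max(\Lambda,\Lambda^*)\le C_0p-|u|^2/4\tag{A.4}$$
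for an absolute constant $C_0$. Let $X=n\psi(1/v)+|u|^2/v$. Apply (A.2) with sample size $n$ and with $D-C_0p$ in place of $D$. For small $\omega_0$ this gives
$$\log L_Y\le(C_0+1)p-X/4.\tag{A.5}$$

*Step 3: the measure $\nu$.* With $C_1=8(C_0+2)$, set
$$S_1=\{X\le C_1p\},\qquad S_2=\{\lambda\mathcal K\le C_1\}.$$
Since $p\lambda\mathcal K\le X$, we have $S_1\subset S_2$ and $m\mathcal K\le\omega X$. On $S_0$, both $|u|^2$ and $n(\sigma-1)^2$ are at most $4KN/\omega\le4\omega^2p$. Hence $X\le C\omega^2p$ there, and $S_0\subset S_1$. On $S_2$, $\theta$ is bounded and $1/2\le v\le2$. Also $\Pi(S_2)\le e^{C_1\omega p}Z$.

Let $\nu$ be the law of $\theta$ under the probability measure proportional to $1_{S_2}e^{-n\psi(1/v)/2}\,d\Pi$. It does not involve the counts. The bounds just given, together with (A.3), prove (i).

*Step 4: comparison.* On $S_1$ we have $|1-1/v|\le C\sqrt{p/n}$ and $|u|^2\le Cp$. So (A.1), (A.4) and (2) give
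$$\log L_Y=\Lambda-\tfrac n2\psi(1/v)+O(\omega p)\quad\text{on }S_1.\tag{A.6}$$
On $S_0$ the right side is at least $-C\omega p$. Thus $\int L_Yd\Pi\ge e^{-C\omega p}Z$.

Off $S_1$, (A.5) gives $L_Y\le e^{-p-X/8}$. Moreover $v\le e^{1+X/n}$, so $1+|u|^2\le Ce^{X/16}$. For small $\omega_0$ it follows that
$$\mathrm E\big((1+|u|^2)1_{S_1^c}\mid Y\big)\le\frac{Ce^{-p}\int e^{-X/16}d\Pi}{e^{-C\omega p}Z}\le e^{-p/2}.\tag{A.7}$$
This proves (iii).

On $S_2\setminus S_1$ we have $\Lambda-n\psi(1/v)/2\le C_0p-X/8\le-p$. This set therefore contributes less than $S_0$ does to the normalizing integral of $\Gamma_z$. Now (A.6) and (A.7) give (ii). $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 3

We first describe the designs and signals, which are also used in Appendix C. Randomizing over a feature that a procedure cannot anticipate is an idea of [11].

Given $K>1$ with $n/(pK)\to\infty$, let $\ell=\lfloor2n/p\rfloor$ and $\lambda=\lfloor\ell/(K+1)\rfloor$. Let $e_c=1$ for the first $n-\ell p/2$ sites and $e_c=0$ for the others. Put
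$$a_c=\ell-\lambda+e_c,\qquad b_c=\lambda+e_c .$$
For labels $\xi\in\{-1,1\}^p$ with $\sum\xi_c=0$, let $n_c=a_c$ if $\xi_c=1$ and $n_c=b_c$ otherwise. Then $\sum n_c=n$, $\lambda\asymp n/(pK)$, and $a_c/b_c=K(1+o(1))$. For large $n$, $\lambda\le n_c\le2K\lambda$. The uniform law on these labels has density at most $p+1$ with respect to i.i.d. fair signs.

By placing a rescaled smooth bump in each cube, any values with $\max_c|\eta_0(g_c)|\le cRp^{-s/d}$ can be interpolated in $H^s(R)$. Thus, for each constant $A$, we can choose
$$p\asymp(R/A)^{2d/(2s+d)}\,nr_n^2\tag{B.1}$$
so that all values bounded by $A\sqrt{p/n}$ can be interpolated.

**Proof of Theorem 2.** Write $\tau=\tau_n$, and take
$$K=32/\tau^2,\qquad\kappa=\tau^4,\qquad\omega=\kappa^2 .$$
Let $\mu_c=0$ if $\xi_c=1$. If $\xi_c=-1$, let $\mu_c=\pm\tau$ with independent fair signs. Then $|\mu_c|/\sqrt{n_c}\le C\sqrt{p/n}$. With $p$ as in (B.1), this defines $\eta_n\in H^s(R)$, and $|\mu|^2/n\asymp\tau^2r_n^2$. The definition of $\tau_n$ ensures (2) for large $n$, so Theorem 1 provides $\nu$.

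Define
$$T=\frac\kappa2\sum_{\xi_c=1}(z_c^2-1)+\sum_{\xi_c=-1}z_c^2\,1\{|z_c|>1/(3\tau)\}.$$
We claim that, with i.i.d. labels and for every fixed $\theta$,
$$\mathrm E\exp\{\Lambda+\kappa|u|^2/8-T\}\le e^{\kappa^2p/4}.\tag{B.2}$$
The expectation is over labels, signs and noise, and it factors over sites. Fix a site and put $x=\kappa a_c\theta_c^2/8$.

Given $\xi_c=1$, the factor equals
$$e^{\kappa/2}(1+\kappa)^{-1/2}\exp\Big\{-\frac{\kappa u_c^2}{2(1+\kappa)}+\frac{\kappa u_c^2}8\Big\}\le e^{\kappa^2/4-x}.$$

Given $\xi_c=-1$, the factor equals $e^{\kappa u_c^2/8}\,\mathrm E\,h(u_c+\zeta_c)$, where
$$h(y)=e^{-\tau^2/2}\cosh(\tau y)\exp\big(-y^21\{|y|>1/(3\tau)\}\big).$$
Dropping the last factor gives $\mathrm Eh(u_c+\zeta_c)\le\cosh(\tau u_c)\le e^{\tau^2u_c^2/2}$. For $\tau^2\le1/2$ we also have $h(y)\le e^{1/6-\tau^2y^2}$, which gives $\mathrm Eh(u_c+\zeta_c)\le e^{1/6-\tau^2u_c^2/2}$. Now $\kappa/8\le\tau^2/2$, and $a_c/b_c\ge16/\tau^2$ implies $\tau^2u_c^2\le x/2$. So the factor is at most $e^{\min(x/2,\,1/6)}$.

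Finally,
$$e^{-x}+e^{\min(x/2,\,1/6)}\le2\qquad(x\ge0).$$
On $[0,1/3]$ this follows from convexity and $e^{-1/3}+e^{1/6}<2$. Beyond $1/3$ the left side decreases. Averaging the two factors proves (B.2).

Now draw balanced labels, which multiplies the bound (B.2) by at most $p+1$. By (2), $\kappa^2p/\log n\to\infty$. Also
$$T=O_P(\kappa\sqrt p)+O_P(pe^{-c/\tau^2})=o_P(\kappa^2p).$$
Since $\nu$ does not depend on the labels, Fubini's theorem and Markov's inequality give
$$\int e^{\Lambda+\kappa|u|^2/8}\,d\nu\le e^{\kappa^2p}$$
with probability tending to one. Fix labels and signs for which the conditional probability of this event tends to one.

By Theorem 1(i), $\int e^\Lambda d\nu\ge e^{-C\kappa^2p}$ when $|z|\le3\sqrt p$. Hence
$$\Gamma_z(|u|^2>C'\kappa p)\le\exp\{(C-C'/8)\kappa^2p\}.$$
Take $C'$ large. Theorem 1(ii) and (iii) then give $\mathrm E(|u|^2\mid Y)\le2C'\kappa p$ with probability tending to one. Since the actual counts are $n_c(1+O(\omega))$ and $p/n\asymp r_n^2$, both assertions follow. $\square$

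**Proof of Corollary 3.** (1) Suppose that $\mathrm E(\|\eta\|_n^2\mid Y)\le b^2$. By Markov's inequality, either kind of credible ball has radius at most $b/\sqrt{1-\gamma}$ and meets $\{\|\eta\|_n\le b\sqrt{2/\gamma}\}$. With $b=C\tau_n^2r_n$, the inflated ball lies within distance $C(1+L_n)\tau_n^2r_n=o(\tau_nr_n)$ of zero. It therefore misses $\eta_n$.

(2) Otherwise there is $d_n=o(r_n)$ such that, at $\eta_0=0$, the radius is at most $d_n$ with probability tending to one uniformly over designs. Coverage at zero then implies $\Pi(\|\eta\|_n\le(L+1)d_n\mid Y)\ge\gamma$ with probability at least $3/4-o(1)$. For all such $\eta$, $\mathrm{RSS}/n=1+O_P(d_n+n^{-1/2})$. By (1), or trivially if $\sigma$ is known, Z(a) holds with
$$n\delta_n^2=\max_{m\le n}m\,r_m(d_m+m^{-1/2})=o(nr_n^2).$$
Part (1) now contradicts the assumed coverage. $\square$

## Appendix C. Proof of Theorem 4

We may assume $\rho\le1$. Use the designs of Appendix B with $K=1+\rho/2$. Let $\omega$ be a small constant, and choose $p$ by (B.1) with a large constant $A$. Both constants will depend only on $\rho$. Condition (2) holds for large $n$ if $\delta_n=o(r_n)$, or if $\delta_n=O(r_n)$ and $R$ is large. Let $\nu$ be given by Theorem 1.

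For $1/2\le w\le1$, put
$$F_w(z)=-\log\int e^{-|z-u|^2/(2w)}d\nu .$$
Let $\langle\cdot\rangle_w$ denote expectation under the corresponding normalized measure. By Theorem 1(i) and the nonnegativity of relative entropy,
$$\frac{\langle|z-u|^2\rangle_w}{2w}\le F_w(z)\le\frac{(|z|+2\omega\sqrt p)^2}{2w}+C\omega p.\tag{C.1}$$
Since $\nabla F_w=(z-\langle u\rangle_w)/w$, it follows that
$$|\nabla F_w(z)|\le C(|z|+\sqrt p).\tag{C.2}$$

For $0\le t\le1$, let $z_t\sim N(0,w(1+t)I_p)$. Let $G(t)$ be the Kullback–Leibler divergence of its law from the mixture $\int N(u,wI_p)\,d\nu$. By (C.1),
$$G(t)=\mathrm EF_w(z_t)-\tfrac p2\{1+\log(1+t)\}\le pt^2/4+C\omega p.\tag{C.3}$$

*Step 1: the mixture cannot fit equal excess variance at all sites.* We show that there is $c_1=c_1(\rho)\in(0,1]$ such that, for each $t$ and $w$, some balanced labeling satisfies
$$G(t)\ge c_1pt^2-\log(p+1).\tag{C.4}$$
Put $q_c=\sqrt{b_c/n_c}$ and
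$$\Phi_c=\xi_c\,e^{wq_c^2/2}\cos(q_cz_c).$$
If $z_c\sim N(u_c,w)$, the mean of $\Phi_c$ given $\xi_c$ is $\xi_c\cos(\sqrt{b_c}\,\theta_c)$. Thus, for i.i.d. labels and every $\theta$, the $\Phi_c$ are independent, centered and bounded by $\sqrt e$. By Hoeffding's lemma, for balanced labels and $z$ drawn from the mixture,
$$\mathrm E\exp\Big(h\sum_c\Phi_c\Big)\le(p+1)\exp(e\,ph^2/2).$$
If instead $z=z_t$, then
$$\mathrm E\Phi_c=\tfrac12\big\{e^{-(b_c/a_c)wt/2}-e^{-wt/2}\big\}\ge c_\rho t$$
for some $c_\rho>0$. Apply $\mathrm{KL}(P\|Q)\ge\mathrm E_Pf-\log\mathrm E_Qe^f$ with $f=h\sum\Phi_c$, and average over labels using Jensen's inequality. The average of $G(t)$ is at least $p(hc_\rho t-eh^2/2)-\log(p+1)$. Taking $h=c_\rho t/e$ proves (C.4).

From now on set
$$\alpha=c_1^2,\qquad w=1-\alpha/4,\qquad t_0=1/w-1\le\alpha/3 .$$
Fix labels for which (C.4) holds at $t=c_1$.

*Step 2: lack of fit forces large residuals.* We differentiate $G$ in the variance, as in the theory of mismatched estimation [18]. Let
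$$V(t)=\frac{\mathrm E\langle|u-\langle u\rangle_w|^2\rangle_w}{w},\qquad H(t)=\frac{\mathrm E\langle|z_t-u|^2\rangle_w}{w}-p,$$
with the averages evaluated at $z_t$. The divergence of the map $z\mapsto\langle u\rangle_w$ is $\langle|u-\langle u\rangle_w|^2\rangle_w/w$. Gaussian integration by parts, which is justified because $\nu$ has compact support, gives
$$G'(t)=\frac{pt}{2(1+t)}-\frac{V(t)}2,\qquad\mathrm E\big(z_t\cdot\langle u\rangle_w\big)=w(1+t)V(t).$$
Expand the square in $H$ and drop the nonnegative term $|\langle u\rangle_w|^2$. This yields $H(t)\ge pt-(1+2t)V(t)$. Eliminating $V$, we obtain
$$G'(t)\le\tfrac12pt^2+\tfrac12\max\{H(t),0\}.$$
Integrate over $[t_0,c_1]$ and use (C.3) and (C.4):
$$\frac{c_1}2\max_{[t_0,c_1]}\max\{H,0\}\ \ge\ c_1^3p\Big(1-\frac16-\frac1{36}\Big)-C\omega p-\log(p+1).$$
For small $\omega$ and large $n$, there is therefore $t\in[t_0,c_1]$ with $H(t)\ge\alpha p$. For this $t$,
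$$\mathrm E\langle|z_t-u|^2\rangle_w\ge w(1+\alpha)p\ge(1+\alpha/2)p .$$

The function $b\mapsto F_{1/b}(z)$ is concave, with derivative $\langle|z-u|^2\rangle_{1/b}/2$. Hence
$$\mathrm E\{F_w(z_t)-F_1(z_t)\}\ge\tfrac{t_0}2(1+\alpha/2)p.\tag{C.5}$$

*Step 3: a deterministic signal.* Since $t\ge t_0$, we can write $z_t=\tilde\mu+\zeta$. Here $\tilde\mu$ is independent of $\zeta$ and has i.i.d. centered normal coordinates of variance $w(1+t)-1\in[0,1]$. By (C.2) and the Gaussian Poincaré inequality, $F_w(z_t)-F_1(z_t)$ has variance $O(p)$.

Let $\mu$ be obtained by clipping each coordinate of $\tilde\mu$ to $[-B,B]$. Given $a>0$, we can choose $B$ so that, with probability tending to one, $|\mu-\tilde\mu|\le a\sqrt p$ and $|\tilde\mu|^2,|\zeta|^2\le2p$. By (C.2), clipping then changes $F_w-F_1$ by at most $Cap$. Choose $a$ small, depending only on $\rho$. By (C.5), $z=\mu+\zeta$ satisfies
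$$F_w(z)-F_1(z)\ge\tfrac{t_0}2(1+3\alpha/8)p\tag{C.6}$$
with probability tending to one.

Fix a value of $\mu$ with $|\mu|^2\le2p$ for which the conditional probability of (C.6) tends to one. We have $|\mu_c|/\sqrt{n_c}\le CB\sqrt{p/n}$. Taking $A=CB$ in (B.1) gives the required $\eta_n\in H^s(R)$.

*Step 4: the posterior of $\sigma^2$.* By Markov's inequality and (C.6),
$$\Gamma_z\big(|z-u|^2\le(1+\alpha/4)p\big)\le\exp\Big\{\tfrac{t_0}2(1+\alpha/4)p-F_w(z)+F_1(z)\Big\}\le e^{-t_0\alpha p/16}.$$
For small $\omega$, Theorem 1(ii) and (iii) show that the posterior concentrates on the set where $|z-u|^2>(1+\alpha/4)p$ and $|u|^2\le Cp$. On this set,
$$\mathrm{RSS}=W+\sum_c\{\zeta_c+f_c(\mu_c-u_c)\}^2=W+|z-u|^2+O(\omega p).$$
Now $W=n-p+O_P(\sqrt n)$, and $p/\sqrt n\to\infty$ because $s<d/2$. For small $\omega$, the posterior therefore concentrates on
$$n+\alpha p/5\le\mathrm{RSS}\le n+Cp .$$
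By (1), it concentrates on $\sigma^2\ge1+\alpha p/(6n)$. Since $p/n\asymp r_n^2$, the proof is complete. $\square$

## Appendix D. Proof of Theorem 7

All bounds are uniform over designs and over the Hölder ball in question. Let $\beta_{0i}$ be the coefficients of $\eta_0$. The piecewise polynomials on cubes of side $2^{-k}$ have dimension $O(2^{kd})$ and approximate $H^{s'}(R)$ uniformly to order $2^{-ks'}$. Hence
$$\sum_{i>m}\beta_{0i}^2\le Cnm^{-2s'/d}\qquad(m\ge1).\tag{D.1}$$
In particular $E_\infty=\sum_{i>M}\beta_{0i}^2$ is $O(n^{d/(4s+d)})=o(\sqrt n)$. It is zero if there is only one block. Note also that $M\log n=o(n)$ and $\sqrt{M\log n}=o(D_n)$.

Put $Z_i=\langle Y,\phi_i\rangle$ and $p_j=|I_j|$, and let
$$E_j=\sum_{I_j}\beta_{0i}^2,\qquad s_j=p_j^{-1}\sum_{I_j}Z_i^2,\qquad h_j=\sqrt{(\log n)/p_j}.$$
By Gaussian tail bounds, with probability tending to one, $|Y|^2\le Cn$ and, for all $j\ge1$,
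$$s_j=(1+E_j/p_j)(1+O(h_j)),\qquad\sum_{I_j}(Z_i-\beta_{0i})^2\le2p_j.\tag{D.2}$$

*Step 1: the block variances.* Given $v=\sigma^2$, the posterior density of $w_j=v+\vartheta_j$, for $j\ge1$, is proportional to
$$\exp\{-p_j\psi(s_j/w)/2\}\,(1+w-v)^{-2},\qquad w\ge v .$$
Let $w_j^*=\max(s_j,v)$. For $w\ge v$ we have $\psi(s_j/w)-\psi(s_j/w_j^*)\ge\psi(w_j^*/w)$. On $[w_j^*,w_j^*(1+1/n)]$ this difference is at most $1/n$, and the interval has prior mass at least $n^{-C}$. Therefore
$$w_j=w_j^*(1+O(h_j))\tag{D.3}$$
outside a set of conditional posterior probability $n^{-10}$.

*Step 2: the noise variance.* Let $m_j(v)$ be the marginal density of the observations in block $j$. For $j\ge1$, (D.2) and (D.3) give
$$|(\log m_j)'(v)|=\Big|\mathrm E\Big(\frac{p_j(s_j-w_j)}{2w_j^2}\,\Big|\,v,Y\Big)\Big|\le Cp_j(h_j+|v-1|).$$
Directly, $(\log m_0)'=O(1)$. Since $\sum_{j\ge1}p_jh_j\le C\sqrt{M\log n}$,
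$$\Big|\sum_j\log\frac{m_j(v)}{m_j(1)}\Big|\le C\big\{\sqrt{M\log n}\,|v-1|+M(v-1)^2\big\}=o(1)\{1+n(v-1)^2\}.$$

Let $\hat v=\sum_{i>M}Z_i^2/(n-M)$. Because $E_\infty=o(\sqrt n)$ and $M=o(n)$, we have $\hat v=n^{-1}\sum\epsilon_i^2+o_P(n^{-1/2})$. The posterior density of $v$ on $[v_1,v_2]$ is proportional to
$$\exp\{-(n-M)\psi(\hat v/v)/2\}\prod_jm_j(v)/m_j(1).$$
Suppose that $\sqrt n|\hat v-1|$ is bounded. In the variable $x=\sqrt n(v-\hat v)$, this expression converges to $e^{-x^2/4}$ and is dominated by $Ce^{-cx^2}$. This proves (3).

*Step 3: the regression function.* By Step 2 we may restrict the posterior to $|v-1|\le\sqrt{(\log n)/n}$ and to (D.3). Given $v$ and the $\vartheta_j$, the coefficients in block $j$ are independent $N(k_jZ_i,\,k_jv)$, where $k_j=\vartheta_j/(v+\vartheta_j)$. We have $k_0=1-O(1/n)$, and for $j\ge1$,
$$1-k_j=(1-k_j^0)(1+O(h_j)),\qquad k_j^0=\frac{E_j}{p_j+E_j}.$$
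Set $\mathcal R=p_0+\sum_{j\ge1}p_jk_j^0$.

The conditional mean squared error in block $j\ge1$ is at most
$$2(1-k_j)^2E_j+4k_j^2p_j+k_jvp_j\le Cp_j(k_j^0+h_j).$$
In block $0$ it is $O_P(p_0)$. If there are several blocks, then $p_0=D_n$ is of larger order than $E_\infty+\sum_{j\ge1}p_jh_j$. Thus $n\|\eta-\eta_0\|_n^2=O_P(\mathcal R)$ under the posterior. It follows that the radius of the smallest credible ball, and the distance from its center to $\eta_0$, are both $O_P(\sqrt{\mathcal R/n})$. By (D.1),
$$\mathcal R\le2D_n+\sum_{j\ge1}\min(p_j,E_j)\le Cn^{d/(2s'+d)}\qquad(s\le s'<2s).$$
This proves (1).

The conditional covariance of the coefficients has trace $v\sum_jk_jp_j\ge c\mathcal R$. For independent standard normal variables $\zeta_i$ and nonnegative weights $a_i$ with sum one,
$$P\Big(\sum a_i\zeta_i^2\le x\Big)\le e^{1/2}\prod_i(1+a_i/x)^{-1/2}\le\sqrt{ex}.$$
By Anderson's inequality the same bound holds for balls with any center. So for small $c'$, with probability tending to one, no ball of squared radius $c'\mathcal R/n$ has posterior probability as large as $\gamma$. The distance from the center of the credible ball to $\eta_0$, divided by its radius, is therefore $O_P(1)$. This proves (2). $\square$

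## References

[1] Y. Baraud, Confidence balls in Gaussian regression, Ann. Statist. 32 (2004) 528–551.

[2] T.T. Cai, M. Levine, L. Wang, Variance function estimation in multivariate nonparametric regression with fixed design, J. Multivariate Anal. 100 (2009) 126–136.

[3] I. Castillo, J. Rousseau, A Bernstein–von Mises theorem for smooth functionals in semiparametric models, Ann. Statist. 43 (2015) 2353–2383.

[4] T. Choi, M.J. Schervish, On posterior consistency in nonparametric regression problems, J. Multivariate Anal. 98 (2007) 1969–1987.

[5] R. de Jonge, J.H. van Zanten, Semiparametric Bernstein–von Mises for the error standard deviation, Electron. J. Stat. 7 (2013) 217–243.

[6] G. Finocchio, J. Schmidt-Hieber, Bayesian variance estimation in the Gaussian sequence model with partial information on the means, Electron. J. Stat. 14 (2020) 239–271.

[7] C. Gao, H.H. Zhou, Rate exact Bayesian adaptation with modified block priors, Ann. Statist. 44 (2016) 318–345.

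[8] S. Ghosal, A.W. van der Vaart, Convergence rates of posterior distributions for noniid observations, Ann. Statist. 35 (2007) 192–223.

[9] M. Hoffmann, J. Rousseau, J. Schmidt-Hieber, On adaptive posterior concentration rates, Ann. Statist. 43 (2015) 2259–2295.

[10] Y. Ritov, P.J. Bickel, A.C. Gamst, B.J.K. Kleijn, The Bayesian analysis of complex, high-dimensional models: can it be CODA?, Statist. Sci. 29 (2014) 619–639.

[11] J.M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997) 285–319.

[12] J.M. Robins, A.W. van der Vaart, Adaptive nonparametric confidence sets, Ann. Statist. 34 (2006) 229–253.

[13] B. Szabó, A.W. van der Vaart, J.H. van Zanten, Frequentist coverage of adaptive nonparametric Bayesian credible sets, Ann. Statist. 43 (2015) 1391–1428.

[14] B. Szabó, A.W. van der Vaart, J.H. van Zanten, Honest Bayesian confidence sets for the $L^2$-norm, J. Statist. Plann. Inference 166 (2015) 36–51.

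[15] A.W. van der Vaart, J.H. van Zanten, Rates of contraction of posterior distributions based on Gaussian process priors, Ann. Statist. 36 (2008) 1435–1463.

[16] A.W. van der Vaart, J.H. van Zanten, Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth, Ann. Statist. 37 (2009) 2655–2675.

[17] A.W. van der Vaart, J.H. van Zanten, Information rates of nonparametric Gaussian process methods, J. Mach. Learn. Res. 12 (2011) 2095–2119.

[18] S. Verdú, Mismatched estimation and relative entropy, IEEE Trans. Inform. Theory 56 (2010) 3712–3720.
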